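\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,mathtools}
\usepackage{booktabs,enumitem,mdframed}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\cL{\mathcal{L}}
\def\cS{\mathcal{S}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}
\def\yh{\widehat{y}}
\mdfsetup{linewidth=0.5pt}
\newmdtheoremenv{proposition}{Proposition}
\setlist{topsep=2pt,itemsep=2pt,parsep=2pt,leftmargin=15pt}

\title{Calibrating Generalized Fenchel-Young Losses\\ with a Single Score Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Fenchel-Young losses are surrogate losses for training energy
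networks. Their main guarantee, due to Blondel, Llinares-L\'opez, Dadashi,
Hussenot and Geist, bounds the squared excess risk of a target loss by the
excess surrogate risk. Its proof conditions on the input, compares both risks
to the error in estimating a conditional mean, and then averages over inputs.
In this paper, we prove the same theorem, with the same constant, without any
of these steps. We shift the scores in a direction given by the target loss and
compare the two losses on a single sample. The theorem is the expectation of
the resulting inequality. The proof uses only elementary calculus. It also
adapts to pairwise energies, for which the conditional mean estimate is false.
\end{abstract}

\section{Introduction}

A structured predictor is usually evaluated with a discrete target loss but
trained with a smooth surrogate. If the surrogate risk is nearly optimal, how
far from optimal can the target risk be? \textbf{Calibration guarantees}
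\cite{zhang,bartlett,steinwart} answer this question. In structured
prediction, they were obtained for the squared loss \cite{ciliberto,osokin}
and then, in \cite{nowak,projection}, for Fenchel-Young losses \cite{fy}.
Blondel et al.\ \cite[Proposition 4]{energy} extended them to
\textbf{generalized Fenchel-Young losses} whose energy is linear in the scores
but not necessarily in the output. More recently, Cao et al.\ \cite{cao}
obtained linear bounds, for a specially designed loss and decoder. We know of
no proof of the theorem of \cite{energy}, in its full generality, other than
the original one.

The proofs in \cite{nowak,projection,energy} share one plan. They reduce the
claim to \textbf{pointwise risks}, show that the model estimates the
\textbf{conditional mean} of the label embedding, show that decoding is stable
under estimation error, and conclude by Jensen's inequality. However, the
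theorem does not mention conditional means. To show that a model has a large
excess surrogate risk, it is enough to exhibit one better model.

In this paper, we write down such a model. Given any competing predictor, we
\textbf{shift the scores} along the difference between the loss vectors of the
model's decision and of the competitor's decision. On every sample, the
surrogate loss then drops by at least the step size times the competitor's
advantage, minus a quadratic term. The remaining sections proceed as follows.

\begin{itemize}
\item We fix notation and recall the existing argument
(\S\ref{sec:background}).
\item We state the \textbf{calibration theorem}, explain the new proof and
relate it to earlier work (\S\ref{sec:calibration}). The complete proof takes
half a page (Appendix \ref{proof:calibration}).
\item We show that, after changing one estimate, the proof also covers
\textbf{constrained scores}, including the pairwise model of \cite{energy}
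(\S\ref{sec:constrained}). The main proof does not depend on this section.
\end{itemize}

\section{Background}
\label{sec:background}

\paragraph{Generalized Fenchel-Young losses.}

Consider a label set $\cY$ and an output set $\cC$ with
$\cY \subseteq \cC \subseteq \RR^k$, a regularizer $\Omega \colon \cC \to \RR$
and an embedding $\varphi \colon \cC \to \RR^m$. Scores range over
$\cV = \RR^m$, as in \cite[\S4]{energy}, except in \S\ref{sec:constrained}.
The energy is $\Phi(v,p) = \langle v, \varphi(p) \rangle$. The generalized
conjugate and the soft prediction are
\[
\Omega^\Phi(v) \coloneqq \max_{q \in \cC} ~ \Phi(v,q) - \Omega(q)
\quad \text{and} \quad
p^\Phi_\Omega(v) \in \argmax_{q \in \cC} ~ \Phi(v,q) - \Omega(q).
\]
The generalized Fenchel-Young loss, written $L^\Phi_\Omega$ in \cite{energy}
and $S$ here, is
\begin{equation}
S(v,q) \coloneqq \Omega^\Phi(v) + \Omega(q) - \langle v, \varphi(q) \rangle,
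\qquad v \in \cV,\ q \in \cC.
\label{eq:loss}
\end{equation}
By the definition of a maximum, $S \ge 0$ and $S(v, p^\Phi_\Omega(v)) = 0$.

\paragraph{Target loss and decoding.}

The target loss $L \colon \cY \times \cY \to \RR$ has an affine decomposition
\begin{equation}
L(z,y) = \langle \varphi(z), V\varphi(y) + b \rangle + c(y),
\label{eq:affine}
\end{equation}
with $V \in \RR^{m \times m}$, $b \in \RR^m$ and $c \colon \cY \to \RR$.
A score is turned into a label by the decoder
\begin{equation}
d(v) \in \argmin_{z \in \cY} ~
\langle \varphi(z), V\varphi(p^\Phi_\Omega(v)) + b \rangle.
\label{eq:decoder}
\end{equation}
As in \cite{energy}, the optima defining $p^\Phi_\Omega$ and $d$ are assumed
to be attained. They need not be unique.

\paragraph{Risks.}

Let $(X,Y)$ follow a distribution on $\cX \times \cY$. For
$f \colon \cX \to \cY$ and $g \colon \cX \to \cV$, we set
\[
\cL(f) \coloneqq \EE\, L(f(X),Y), \quad
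\cS(g) \coloneqq \EE\, S(g(X),Y), \quad
\cL^\star \coloneqq \inf_f \cL(f), \quad
\cS^\star \coloneqq \inf_g \cS(g).
\]
All maps, including $d$, are taken to be measurable. For excess risks to make
sense, we take $\cL(f)$, $\cL^\star$ and $\cS^\star$ to be finite. This is
automatic for finite $\cY$, the setting of the original proof.

\paragraph{Smoothness.}

Let $\|\cdot\|$ be a norm on $\RR^m$, with dual $\|\cdot\|_*$. A differentiable
function $F$ is $M$-smooth w.r.t.\ $\|\cdot\|_*$ if
$\|\nabla F(v) - \nabla F(w)\| \le M \|v - w\|_*$ for all $v$ and $w$.

\paragraph{The existing proof.}

The argument of \cite[Appendix B.4]{energy} first exchanges infimum and
expectation, so as to write each excess risk as an average of pointwise excess
risks. It then fixes a conditional law of $Y$, with mean embedding
$\mu = \EE\,\varphi(Y)$. An envelope theorem and a gradient-norm inequality
taken from \cite{orabona} give
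\begin{equation}
\EE\, S(v,Y) - \inf_{w \in \cV} \EE\, S(w,Y)
\ge \frac{1}{2M} \|\varphi(p^\Phi_\Omega(v)) - \mu\|^2.
\label{eq:mean}
\end{equation}
A decoding lemma \cite[Lemma 2]{projection} bounds the pointwise target excess
risk by a multiple of the same distance, and Jensen's inequality completes the
proof. We do not invoke any of these results.

\section{Calibration guarantees}
\label{sec:calibration}

\paragraph{Statement.}

The theorem of Blondel et al.\ \cite[Proposition 4]{energy} reads as follows.

\begin{proposition}[Calibration]
\label{prop:calibration}
Suppose that $S(\cdot,y)$ is $M$-smooth w.r.t.\ $\|\cdot\|_*$ for
$y \in \cY$, and put
$\sigma \coloneqq \sup_{y \in \cY} \|V^\top \varphi(y)\|_*$.
Every $g \colon \cX \to \RR^m$ satisfies
\[
\frac{(\cL(d \circ g) - \cL^\star)^2}{8\sigma^2 M} \le \cS(g) - \cS^\star.
\]
\end{proposition}

See Appendix \ref{proof:calibration} for the proof. As the quotient implies,
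$\sigma$ and $M$ are understood to be positive and finite. The original
statement also takes $\cC$ to be compact and convex, and is phrased with Bayes
predictors attaining $\cL^\star$ and $\cS^\star$. The proof needs neither
assumption.

\paragraph{Proof idea.}

Up to terms that depend on one argument only, both losses are pairings with
$\varphi(y)$: the target loss $L(z,y)$ pairs it with $V^\top\varphi(z)$, and
the surrogate $S(v,y)$ pairs it with $-v$. A change of decision from
$\yh = d(v)$ to $z$ can therefore be imitated by the \textbf{score shift}
\[
h = t\, V^\top(\varphi(\yh) - \varphi(z)), \qquad t \ge 0.
\]
Indeed, with this choice, the label $y$ \textbf{cancels} from
\[
t\,[L(\yh,y) - L(z,y)] - [S(v,y) - S(v+h,y)].
\]
We can thus evaluate this quantity as if the label were the soft prediction
$p^\Phi_\Omega(v)$. For that label, both $\yh$ and $v$ are optimal, so the
first bracket is non-positive and the second is of order $t^2$. Since the
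resulting bound holds for every $y$, the law of $Y$ given $X$ plays no role.

\paragraph{What is simpler.}

Table \ref{tab:comparison} compares the two proofs. Both ultimately rely on
the optimality of the decoder and on the quadratic upper bound for smooth
functions. In \cite{energy}, these facts sit inside two cited lemmas, which
communicate through $\mu$ and hence require the reduction to pointwise risks.
Here, each fact is used once, in one chain of inequalities, and the reduction
disappears. The proofs for the bilinear special case
\cite{nowak,projection,energy} obtain \eqref{eq:mean} from strong convexity,
but keep the reduction, the decoding estimate and Jensen's inequality.

\begin{table}[ht]
\caption{Ingredients of the two proofs of Proposition \ref{prop:calibration}.}
\label{tab:comparison}
\centering
\small
\begin{tabular}{lll}
\toprule
& Original proof \cite{energy} & Appendix \ref{proof:calibration} \\
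\midrule
Auxiliary objects & conditional laws, pointwise risks, $\mu$ & the shift $h$ \\
Bayes risks & exchange of infimum and expectation & definition of an infimum \\
Soft prediction & envelope theorem & zero gradient at a minimum \\
Smoothness & gradient-norm inequality (cited) & one-line integral \\
Decoder & decoding lemma (cited) & definition \eqref{eq:decoder} \\
Averaging & calibration function, Jensen's inequality
& linearity of expectation \\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Relation with earlier work.}

The closest technique comes from probability calibration, a different notion
from the one studied here. B{\l}asiok et al.\ \cite{blasiok} show that a smooth
loss can be reduced by moving the logits along a test function that correlates
with the residual; see \cite{nakkiran} for a multiclass version. We borrow this
device. Comparing two decisions under the model's own prediction is the
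classical plug-in argument. It underlies the decoding estimates of
\cite{ciliberto,projection}, and is applied to arbitrary competitors in
\cite{gopalan}. Scores perturbed by the target loss also appear in
\cite{mcallester,cao}, where they define a training rule or a new surrogate.
Our contribution is to combine these ideas into the single-sample inequality
\eqref{eq:sample}, whose expectation is the theorem.

\paragraph{Tightness.}

The constant $8$ cannot be lowered. Take $\cY = \{-1,1\}$, $\cC = [-1,1]$,
$\varphi(p) = p$, $\Omega(p) = p^2/2$ and $L(z,y) = (1-zy)/2$, so that $M = 1$
and $\sigma = 1/2$. If $Y = 1$ almost surely and $g \equiv -\varepsilon$ with
$0 < \varepsilon \le 1$, the two sides of the bound are $1/2$ and
$(1+\varepsilon)^2/2$.

\section{Constrained scores}
\label{sec:constrained}

\paragraph{Statement.}

If $\langle v, \varphi(p) \rangle$ is concave in $p$ for every $v \in \RR^m$,
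then $\varphi$ is affine. Other linear-concave energies therefore come with a
smaller score set $\cV \subset \RR^m$. The shift argument only needs $\cV$ to
be stable along the directions
$\cD \coloneqq \{V^\top(\varphi(y) - \varphi(z)) \colon y,z \in \cY\}$.
Below, $\cS^\star$ is the infimum over $\cV$-valued models.

\begin{proposition}[Calibration with constrained scores]
\label{prop:constrained}
Let $\cC$ be convex, let $|\cdot|$ be a norm on $\RR^k$ and let
$\gamma, \kappa > 0$. Suppose that, for all $v \in \cV$ and $a \in \cD$,
\begin{enumerate}
\item \textbf{Stability:} $v + ta \in \cV$ for all $t \ge 0$.
\item \textbf{Strong convexity:} $\Omega - \Phi(v,\cdot)$ is $\gamma$-strongly
convex on $\cC$ w.r.t.\ $|\cdot|$.
\item \textbf{Lipschitz continuity:} $\langle a, \varphi(\cdot) \rangle$ is
$\kappa$-Lipschitz on $\cC$ w.r.t.\ $|\cdot|$.
\end{enumerate}
Every $g \colon \cX \to \cV$ then satisfies
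\[
\frac{\gamma}{2\kappa^2} (\cL(d \circ g) - \cL^\star)^2
\le \cS(g) - \cS^\star.
\]
\end{proposition}

The proof, in Appendix \ref{proof:constrained}, goes directly from strong
convexity to calibration, without first establishing that the loss is smooth
as in \cite[Proposition 1]{energy}. If $\varphi$ is $\beta$-Lipschitz, we can
take $\kappa = 2\sigma\beta$, which gives the bound of Proposition
\ref{prop:calibration} with $M = \beta^2/\gamma$.

\paragraph{Pairwise model.}

The multilabel model of \cite[\S7.1]{energy} has $\cY = \{0,1\}^k$,
$\cC = [0,1]^k$, $\varphi(p) = (p, \frac12 pp^\top)$ and
$\cV = \RR^k \times \cU$, where $\cU$ is a set of negative semi-definite
matrices, such as those of rank at most one. Let $\Omega$ be $\gamma$-strongly
convex w.r.t.\ $\|\cdot\|_2$, and consider the Hamming loss
\[
L(z,y) = \tfrac1k \langle z, \mathbf{1} - 2y \rangle
+ \tfrac1k \langle \mathbf{1}, y \rangle.
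\]
The elements of $\cD$ are $(-\frac2k(y-z), 0)$, so shifts leave the matrix part
of the score unchanged. Proposition \ref{prop:constrained} applies with
$\kappa = 2/\sqrt{k}$ and gives
\[
\frac{\gamma k}{8} (\cL(d \circ g) - \cL^\star)^2 \le \cS(g) - \cS^\star.
\]
This particular bound could also be derived pointwise, by freezing the matrix
and absorbing the quadratic term into $\Omega$.

The example shows that the shift argument does not pass through
\eqref{eq:mean} implicitly, because \textbf{that estimate fails here}. Let
$k=1$ and let $Y$ be uniform. Then $\mu = (\frac12, \frac14)$ lies outside the
compact curve $\varphi(\cC) = \{(p, p^2/2) \colon p \in [0,1]\}$. For every
$M$, the right-hand side of \eqref{eq:mean} is thus bounded away from zero,
whereas the left-hand side has infimum zero over $v \in \cV$. So the pairwise
model is calibrated for the Hamming loss, as asserted in \cite{energy}, but
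this cannot be deduced from \eqref{eq:mean}.

\section{Conclusion}

We proved the calibration theorem for generalized Fenchel-Young losses by
comparing a model with one shifted copy of itself. The comparison holds sample
by sample, which removes the need for pointwise risks and conditional means
while keeping the optimal constant. Because it only probes directions given by
the target loss, it also applies to constrained models that cannot represent
the conditional mean of the embedding.

\appendix

\section{Proofs}

\subsection{Proof of Proposition \ref{prop:calibration} (calibration)}
\label{proof:calibration}

\paragraph{Bound on a single sample.}

Fix $v \in \cV$, $y, z \in \cY$ and $t \ge 0$. Put
\[
p \coloneqq p^\Phi_\Omega(v), \qquad
\yh \coloneqq d(v), \qquad
h \coloneqq t\, V^\top(\varphi(\yh) - \varphi(z)),
\]
so that $\|h\|_* \le 2\sigma t$. The function $S(\cdot,p)$ differs from
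$S(\cdot,y)$ by an affine function, so it is $M$-smooth. It is non-negative and
vanishes at $v$, so its gradient at $v$ is zero. Hence
\begin{equation}
S(v+h,p) = \int_0^1 \langle \nabla_1 S(v+sh,p), h \rangle \,\mathrm{d}s
\le \frac{M}{2}\|h\|_*^2 \le 2\sigma^2 M t^2,
\label{eq:cost}
\end{equation}
where $\nabla_1$ is the gradient w.r.t.\ the score. We then have
\begin{align}
t\,[L(\yh,y) - L(z,y)]
&= t \langle \varphi(\yh) - \varphi(z), V\varphi(p) + b \rangle
+ \langle h, \varphi(y) - \varphi(p) \rangle \notag \\
&\le \langle h, \varphi(y) - \varphi(p) \rangle \notag \\
&= S(v,y) - S(v+h,y) + S(v+h,p) - S(v,p) \notag \\
&\le S(v,y) - S(v+h,y) + 2\sigma^2 M t^2.
\label{eq:sample}
\end{align}
The first three lines follow from the definitions \eqref{eq:affine},
\eqref{eq:decoder} and \eqref{eq:loss}, respectively. The last follows from
\eqref{eq:cost} and $S(v,p) = 0$.

\paragraph{Bound on the risks.}

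We may assume $\cS(g) < \infty$. For any $f \colon \cX \to \cY$, apply
\eqref{eq:sample} with $v = g(X)$, $z = f(X)$ and $y = Y$. The shifted score
$v+h$ is a function of $X$ alone, so its surrogate risk is at least
$\cS^\star$. Taking expectations gives
\[
t\,[\cL(d \circ g) - \cL(f)] - 2\sigma^2 M t^2 \le \cS(g) - \cS^\star.
\]
Take the supremum over $f$, which replaces $\cL(f)$ with $\cL^\star$, and
choose $t = (\cL(d \circ g) - \cL^\star)/(4\sigma^2 M) \ge 0$. The left-hand
side becomes $(\cL(d \circ g) - \cL^\star)^2/(8\sigma^2 M)$. \qed

\subsection{Proof of Proposition \ref{prop:constrained} (constrained scores)}
\label{proof:constrained}

We keep the notation of Appendix \ref{proof:calibration}. By stability,
$v + h \in \cV$, so only \eqref{eq:cost} needs to be replaced. The function
$S(v,\cdot)$ is non-negative, $\gamma$-strongly convex and zero at $p$. For
$q \in \cC$ and $s \in (0,1)$, we thus have
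\[
0 \le S(v, p + s(q-p)) \le s\,S(v,q) - \frac{\gamma}{2} s(1-s) |q-p|^2.
\]
Dividing by $s$ and letting $s \to 0$ gives
$S(v,q) \ge \frac{\gamma}{2}|q-p|^2$. Now take $q = p^\Phi_\Omega(v+h)$.
Since $S(v+h,q) = S(v,p) = 0$, the definition \eqref{eq:loss} yields
\[
S(v+h,p) = \langle h, \varphi(q) - \varphi(p) \rangle - S(v,q)
\le t\kappa |q-p| - \frac{\gamma}{2}|q-p|^2
\le \frac{\kappa^2 t^2}{2\gamma}.
\]
The rest of Appendix \ref{proof:calibration} applies with
$\kappa^2/(2\gamma)$ in place of $2\sigma^2 M$, and the choice
$t = \gamma(\cL(d \circ g) - \cL^\star)/\kappa^2$ gives the claim. \qed

\end{document}
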